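\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{informal}[theorem]{Informal Theorem}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\sgn}{sgn}

\title{One Iteration and One Limit:\\
A Short Proof of Circuit-to-Neural-Network Compilation}
\author{Claude}
\date{Autonomous unpublished manuscript}

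\begin{document}
\maketitle

\begin{abstract}
Kratsios, Brugiapaglia, Kim, Cousins and S\'aez de Oc\'ariz Borde showed that real-valued circuits with arithmetic, maximum, radical and reciprocal gates can be compiled, at an explicit cost, into neural networks with any definable non-linearity that is not piecewise linear. Their proof builds a library of neural gate emulators, assembles them by graph surgery, and allocates errors separately for the different gate languages.

We prove the whole theorem in about two pages. The circuit is first turned into a polynomial, and a network appears only at the last step. One division-free Newton iteration approximates all the non-polynomial gates, one tolerance serves the entire circuit, and one finite-difference limit produces the network. The bounds also improve: for a fixed circuit, depth and size are $\cO(\log(1/\eps))$, without a $\log\log(1/\eps)$ factor, and this order is optimal in general. The same limit recovers the accompanying characterization of universal approximation.
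\end{abstract}

\noindent\textit{Keywords:} Real-Valued Circuits, Neural Compilation, Newton Iteration, O-Minimality.

\section{The Gap: A Simple Principle with a Long Proof}
\label{s:intro}

A function that is cheap to compute ought to be cheap to approximate by a neural network. The main theorem of Kratsios et al.~\cite[Theorem~3.2]{KBKCS} makes this precise for four languages of real-valued gates and a very general class of feedforward models.

Its proof works with networks throughout. Identity and squaring networks give multiplication, and multiplication gives a Newton iteration for $1/x$. That iteration runs inside a second one for radicals, from which $|x|$ and $\max$ are derived. Every operation is inexact, so each construction needs its own perturbation analysis. The circuit is then rewritten in layered form, the emulators are aligned, and each layer receives its own tolerance. This leads us to ask:
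\begin{equation}
\tag{Q}\label{eq:Q}
\textit{Which of these errors actually have to be estimated?}
\end{equation}

\subsection{Compilation Through Polynomials: Quantitative Guarantees}

Our answer to~\eqref{eq:Q} is that only the error of replacing gates by \emph{polynomials} needs an estimate. A fixed architecture can multiply to any accuracy by a change of weights alone. We may therefore design the whole computation in exact arithmetic and pass to a network by a limit, for which no rate is needed.

\begin{informal}[cf.\ Theorem~\ref{thm:main}]
A circuit with $|E|$ wires and depth $\Delta$ is approximated to accuracy $\eps$ by a network with $\cO(\Delta T)$ hidden layers, each having $\cO(|E|)$ neurons and non-zero parameters. For arithmetic circuits $T=1$. In general $T$ depends only on $\Delta$, $\eps$ and the language, and is logarithmic in $1/\eps$.
\end{informal}

\subsection{Implications for the Proof and the Bounds}

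\begin{enumerate}
\item[(i)] \textbf{One Iteration Replaces the Gate Library.} Absolute values, radicals and reciprocals are all monomials in $x$ and $|x|^{-1/\ell}$. One contraction estimate covers them, with no nested loop and no separate analysis for small $|x|$.
\item[(ii)] \textbf{One Induction Covers Four Languages.} Every gate gets the same tolerance. Values wait in registers, so the graph is never rewritten and no sub-networks are aligned.
\item[(iii)] \textbf{The Dependence on the Accuracy Becomes Sharp.} The iterated logarithm disappears from the bounds; see Table~\ref{tab:compare} and Remark~\ref{rem:sharp}.
\end{enumerate}

\subsection{Related Work}

\subsubsection{Circuit-to-Network Compilation}
The setting and the theorem are due to~\cite{KBKCS}, whose proof is the only one we know. From it we keep the plan of replacing gates one by one while tracking magnitudes and errors, the reduction of $\max$ to $|\cdot|$, and the use of cell decomposition to find a non-zero second derivative~\cite[Lemma~6.7]{KBKCS}. We assume none of its results.

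\subsubsection{Finite Differences and Register Models}
Multiplication by a bounded number of smooth neurons appears in Lin, Tegmark and Rolnick~\cite{LTR}. Kidger and Lyons~\cite{KL} treat neurons as registers, work in an idealized model, and then change the activation by a limit. Our Step~3 is their device together with a parameter count. Universality of deep networks with an arbitrary continuous non-affine univariate activation goes back at least to Gorban~\cite{Gorban}, and the mollification in Appendix~\ref{a:universal} is that of Leshno, Lin, Pinkus and Schocken~\cite{LLPS}.

\subsubsection{Division-Free Iterations and Composite Polynomials}
Newton's iteration for inverse roots is classical; see~\cite{BHM,GH}. Following a suggestion of J.-M.~Muller, Yeon~\cite[Theorem~3.1]{Yeon} applies it to $|x|=x^2/\sqrt{x^2}$ and proves geometric convergence beyond an index that depends on $x$. Our iteration and its normalization agree with his when $\ell=1$. Uniform approximations of $\max$ by composite polynomials, at logarithmic cost, are known in homomorphic encryption~\cite{CKK}, and fractional powers are treated in $L^p$ by a coupled iteration in~\cite{YDW}. What we add is the estimate~\eqref{eq:odds}, which handles all the gates together and uniformly, and the resulting short route to the compilation theorem.

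\subsection{Organization of the Paper}
Section~\ref{s:prelim} fixes the model and Section~\ref{s:main} states the results. Section~\ref{s:technique} formulates the three steps of the argument, and Section~\ref{s:conclusion} concludes. Appendix~\ref{a:main} contains the entire proof of the compilation theorem, and Appendix~\ref{a:universal} treats universality.

\section{Preliminaries}
\label{s:prelim}

We use the definitions of~\cite{KBKCS}.

\subsection{Tame Geometry: o-Minimality}
``Definable'' refers to a fixed o-minimal expansion of the real field. Closures and Boolean combinations of definable sets are definable. A definable function on $\R^n$ is \emph{piecewise linear} if it is affine on each member of a finite partition of $\R^n$ into definable sets. Beyond calculus, the proof of the compilation theorem uses only the following standard fact, in which the sets are the open cells of a $C^2$ cell decomposition.

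\begin{fact}[{\cite[Section~4]{vdDM}, \cite[Chapter~6]{Coste}}]
\label{fact:cells}
If $\sigma:\R^n\to\R$ is definable, then there are finitely many connected open definable sets, with dense union in $\R^n$, on each of which $\sigma$ is $C^2$.
\end{fact}

\subsection{Deep Learning}
A \emph{dictionary} is a set $\A\subseteq\bigcup_{n\ge1}C(\R^n,\R)$. An $\A$NN of \emph{depth} $L$ is a composition
\[
A_L\circ\Sigma_L\circ A_{L-1}\circ\dots\circ\Sigma_1\circ A_0,
\]
where each $A_l$ is affine and each $\Sigma_l:\R^{n_l}\to\R^{n_l}$ has all its coordinates in $\A$. Its \emph{width} is the largest dimension that occurs. Its \emph{size} is the number of non-zero weights and biases in $A_0,\dots,A_L$.

\begin{assumption}
\label{ass}
The dictionary has the following properties.
\begin{enumerate}
\item[(i)] \textbf{Definability:} all its members are definable.
\item[(ii)] \textbf{Parallelizability:} if $\sigma_1,\dots,\sigma_J\in\A$, then each map $(x_1,\dots,x_J)\mapsto\sigma_j(x_j)$, defined on the product of their domains, belongs to $\A$.
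\item[(iii)] \textbf{Non-Piecewise Linearity:} some member is not piecewise linear.
\end{enumerate}
\end{assumption}

\subsection{Real-Valued Circuits}
Fix integers $k\ge2$ and $r^\star\ge1$, and a real number $c>0$. There are four nested gate languages.
\begin{itemize}
\item $\G_{alg}$ has constants in $[-c,c]$, projections, and sums and products of at most $k$ arguments.
\item $\G_{t\text{-}alg}$ adds $|x|$ and maxima of at most $k$ arguments.
\item $\G_{rt\text{-}alg}$ adds the powers $x^\ell$ and the radicals $|x|^{1/\ell}$ and $\sgn(x)|x|^{1/\ell}$, for integers $1\le\ell\le r^\star$. (We allow both radicals for each $\ell$, which includes those of~\cite{KBKCS}.)
\item $\G_{Rat}$ adds $1/x$.
\end{itemize}
A \emph{$\G$-circuit} is a finite connected directed acyclic graph $(V,E)$ whose nodes are evaluated as follows. Each of its $d_0$ parentless nodes holds a coordinate of the input $x\in\R^d$, with repetitions allowed. Every other node applies a gate of $\G$ to the values of its parents. The $D$ childless nodes give the output. The \emph{level} of a node is the length of the longest directed path ending there, and the \emph{depth} $\Delta\ge1$ is the largest level. The circuit \emph{$\eps$-computes} $f:\R^d\to\R^D$ if its output is within $\eps$ of $f(x)$ in $\|\cdot\|_\infty$ for all $x\in[-1,1]^d$.

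A $\G_{Rat}$-circuit has \emph{no forbidden $m$-compositions}, where $0<m<1$, if the argument of every reciprocal gate has modulus greater than $m$ for all $x\in[-1,1]^d$.

\paragraph{Conventions.}
For the other three languages we set $m=1$. We put $r=1$ for $\G_{alg}$ and $\G_{t\text{-}alg}$, put $r=r^\star$ otherwise, and write $s=\max\{k,r\}$. As in~\cite[Theorem~3.2]{KBKCS}, the dictionary is fixed and implicit constants may depend on $k,c,r^\star,m$. The dictionary enters our constants only through the number of arguments of one of its members.

\section{Main Results}
\label{s:main}

\subsection{Qualitative Result: Universal Approximation}
We first record~\cite[Theorem~3.1]{KBKCS}. The definability assumed there is not needed.

\begin{theorem}[Universality]
\label{thm:universal}
Let $\A$ satisfy Assumption~\ref{ass}\,(ii), and let $d\ge1$. The $\A$NNs are uniformly dense in $C([0,1]^d)$ if and only if some member of $\A$ is not affine.
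\end{theorem}
\begin{proof}
See Appendix~\ref{a:universal}.
\end{proof}

\subsection{Quantitative Result: All Four Languages at Once}

\begin{theorem}[Compilation]
\label{thm:main}
Let $\A$ satisfy Assumption~\ref{ass}, let $\G$ be one of the four languages, and let $0<\eps\le1$. Suppose that a $\G$-circuit $(V,E)$ of depth $\Delta$ $\eps$-computes $f:\R^d\to\R^D$, and that it has no forbidden $m$-compositions if $\G=\G_{Rat}$. Put
\[
T=\begin{cases}
1, & \G=\G_{alg},\\
r^\Delta\big(s^\Delta+\log(1/\eps)\big), & \text{otherwise.}
\end{cases}
\]
Then some $\A$NN $\hat f$ satisfies $\sup_{x\in[-1,1]^d}\|f(x)-\hat f(x)\|_\infty\le2\eps$ and has
\[
\textbf{depth }\ \cO(\Delta T),\qquad
\textbf{width }\ \cO(d+|E|),\qquad
\textbf{size }\ \cO(|E|\,\Delta T).
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{a:main}.
\end{proof}

\subsubsection{Lookup Table: Recovering the Original Bounds}
Let $\Upsilon$ be the width of the circuit, and put $\bar\Upsilon=\max\{D,\Upsilon+|E|\}$ and $\Lambda=\log(2\Delta/\eps)$. Up to constants depending on $k$ and $r^\star$, \cite[Theorem~3.2]{KBKCS} asserts depth $\cO(\Delta T_0)$, width $\cO(d+\bar\Upsilon)$ and size $\cO(d_0+\bar\Upsilon\Delta T_0)$, with $T_0$ as in Table~\ref{tab:compare}.

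\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{@{}llll@{}}
\toprule
Case & Language & $T_0$ in~\cite{KBKCS} & $T$ in Theorem~\ref{thm:main}\\
\midrule
(i) & $\G_{alg}$ & $1$ & $1$\\
(ii) & $\G_{t\text{-}alg}$ & $(k^\Delta+\Lambda)(\Delta\log k+\log\Lambda)$ & $k^\Delta+\log(1/\eps)$\\
(iii) & $\G_{rt\text{-}alg}$ & $s^\Delta(s^\Delta+\Lambda)(r^\star+\Delta+\log\Lambda)$ & $r^\Delta(s^\Delta+\log(1/\eps))$\\
(iv) & $\G_{Rat}$ & $s^{2\Delta}\Lambda\,(\Delta+\log\Lambda)$ & $r^\Delta(s^\Delta+\log(1/\eps))$\\
\bottomrule
\end{tabular}
\caption{\textbf{Network layers per circuit level}, up to constants.}
\label{tab:compare}
\end{table}

We have $r\le s$ and $\Lambda\ge\max\{\log2,\log(1/\eps)\}$. In rows (ii)--(iv) the last factor of $T_0$ is at least $\log2+\log\log2>0.3$. Hence $T=\cO(T_0)$ in every row. Since $|E|\le\bar\Upsilon$, Theorem~\ref{thm:main} implies all four cases of the original theorem.

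\begin{remark}[Sharpness in $\eps$]
\label{rem:sharp}
For the dictionary generated by $t\mapsto t^2$, a network of depth $L$ is a polynomial of degree at most $2^L$. By Bernstein's theorem~\cite{Bernstein}, there is $\beta>0$ such that every polynomial of degree at most $\nu$, where $\nu\ge1$, has uniform distance at least $\beta/\nu$ from $|x|$ on $[-1,1]$. So the one-gate circuit $|x|$ already requires $L\ge\log_2(\beta/(2\eps))$.
\end{remark}

\section{Explanation of the Proof Technique: Polynomials First}
\label{s:technique}

Between circuits and networks we place the following model of exact arithmetic.

\begin{definition}[Programs]
A \emph{step} on $W$ registers is a map $\R^W\to\R^W$ in which every coordinate is a product of two affine functions, each depending on at most three registers. A \emph{program} is a composition of steps.
\end{definition}

We write steps as assignments, such as $w\leftarrow w\cdot y$. Either factor may be the constant $1$. Thus affine assignments are allowed, and registers that are not mentioned keep their values.

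\subsection{Step 1: One Iteration for Every Gate}
For $B\ge1$ and a gate $g$ with $p$ arguments, let $X_g(B)=[-B,B]^p$. For the reciprocal gate, let instead $X_g(B)=\{x:m/2\le|x|\le B\}$.

\begin{proposition}[Gates to Programs]
\label{prop:gates}
Let $g\in\G$, $B\ge1$ and $0<\delta\le1/2$. There is a polynomial $\hat g$ with $|g-\hat g|\le\delta$ on $X_g(B)$ that is evaluated by a program of $\cO(\log(B/\delta))$ steps. The program only reads the registers holding its arguments, and it uses three further registers. If $g\in\G_{alg}$, then $\hat g=g$ and $\cO(1)$ steps suffice.
\end{proposition}

\subsection{Step 2: One Tolerance for the Whole Circuit}

\begin{proposition}[Stability]
\label{prop:stable}
In the setting of Theorem~\ref{thm:main}, put
\begin{equation}
\label{eq:choice}
K=\max\{c,s,4/m^2\},\qquad B=(2K)^{s^\Delta-1},\qquad
\delta=\Big(\frac{m\eps}{2B}\Big)^{r^\Delta}.
\end{equation}
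Replace each gate $g$ by a polynomial $\hat g$ with $|g-\hat g|\le\delta$ on $X_g(B)$. Then, for every input in $[-1,1]^d$, the value of each node changes by at most $\eps/2$.
\end{proposition}

\subsection{Step 3: One Limit to Reach a Network}
This is the only step that involves the dictionary or o-minimality.

\begin{proposition}[Programs to Networks]
\label{prop:limit}
Let $P:\R^d\to\R^D$ load each of $W$ registers with an input coordinate or with zero, run $L\ge1$ steps, and read $D$ distinct registers. Under Assumption~\ref{ass}, $P$ is a locally uniform limit of $\A$NNs of depth $L$, width $\cO(d+W)$ and size $\cO(WL)$.
\end{proposition}

\section{Conclusion}
\label{s:conclusion}
The quantitative content of the compilation theorem concerns polynomials: every gate has a short arithmetic approximation, and a circuit tolerates small changes to its gates. The non-linearity only has to supply multiplication in the limit.

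\subsection{Future Work}
Like the original theorem, ours counts parameters without bounding their magnitude, and the weights in Step~3 diverge in the limit. It would be useful to know the least cost of compilation with bounded weights.

\appendix

\section{Proof of Theorem~\ref{thm:main}}
\label{a:main}

\subsection{Proof of Step 1: Proposition~\ref{prop:gates}}
\begin{proof}
Call the three registers $o,y,w$; the result will be left in $o$. Constants and projections take one step. Sums, products and powers are accumulated exactly in $o$, one argument at a time.

\smallskip\noindent\textit{Absolute values, radicals and reciprocals.}
For $x\ne0$, each of these gates has the form $g(x)=x^a|x|^{-b/\ell}$:
\[
|x|^{1/\ell}=x^2|x|^{-(2\ell-1)/\ell},\qquad
\sgn(x)|x|^{1/\ell}=x\,|x|^{-(\ell-1)/\ell},\qquad
1/x=x\,|x|^{-2},
\]
where we take $\ell=1$ for $|x|$ and for $1/x$. Put $q=2\ell$, so that $0\le b\le q$, and define polynomials in $x$ by
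\[
y_0=\frac1B,\qquad
y_{i+1}=y_i\Big(1+\frac{1-x^2y_i^{\,q}}{q}\Big),\qquad
\hat g(x)=x^a\,y_I^{\,b}.
\]
If $0\in X_g(B)$, then $\hat g(0)=0=g(0)$. For $0<|x|\le B$, set $z_i=|x|^{1/\ell}y_i$. Then $0<z_0\le1$ and $z_{i+1}=z_i+z_i(1-z_i^q)/q$. Since $1-z\le1-z^q\le q(1-z)$ on $[0,1]$, induction gives
\[
0<z_i+\frac{z_i(1-z_i)}{q}\le z_{i+1}\le z_i+z_i(1-z_i)\le1 .
\]
The lower bound on $z_{i+1}$ shows that $(1-z_i)/z_i$ contracts by the factor $\theta=q/(q+1)$ at every iteration:
\begin{equation}
\label{eq:odds}
\frac{1-z_{i+1}}{z_{i+1}}
\le\frac{1-z_i}{z_i}\cdot\frac{q-z_i}{q+1-z_i}
\le\theta\,\frac{1-z_i}{z_i}.
\end{equation}
Hence $1-z_I\le\theta^I/z_0=B\theta^I|x|^{-1/\ell}$. As $\hat g(x)=g(x)z_I^b$, we obtain
\[
|g(x)-\hat g(x)|\le q\,|g(x)|\,(1-z_I)\le qB\theta^I\cdot\frac{|g(x)|}{|x|^{1/\ell}} .
\]
The last fraction equals $1$ for absolute values and radicals. For the reciprocal it equals $x^{-2}$, which is at most $4/m^2$ on $X_g(B)$. So some $I=\cO(\log(B/\delta))$ gives error at most $\delta$.

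To evaluate $\hat g$, start with $y\leftarrow1/B$ and repeat $I$ times the $q+2$ steps
\[
w\leftarrow x\cdot x;\qquad
w\leftarrow w\cdot y\quad(q\text{ times});\qquad
y\leftarrow y\cdot\big(1+(1-w)/q\big).
\]
Then set $w\leftarrow x^a$, repeat $w\leftarrow w\cdot y$ a total of $b$ times, and finish with $o\leftarrow w$.

\smallskip\noindent\textit{Maxima.}
Let $Q$ be the polynomial just built for $|x|$, with $2B$ and $\delta/k$ in place of $B$ and $\delta$. Since $0<z_I\le1$, we have $0\le Q(x)\le|x|$ on $[-2B,2B]$. For $u,u'\in[-B,B]$, the number
\[
\mu(u,u')=\tfrac12\big(u+u'+Q(u-u')\big)
\]
therefore lies between $(u+u')/2$ and $\max\{u,u'\}$, hence in $[-B,B]$, and it is within $\delta/k$ of $\max\{u,u'\}$. Given arguments $u_1,\dots,u_p$ with $p\le k$, set $o\leftarrow u_1$ and replace $o$ by $\mu(o,u_j)$ for $j=2,\dots,p$. As $\max$ is $1$-Lipschitz, the errors add up to at most $\delta$. Each replacement is the program above, run with the affine function $x=o-u_j$ and with its last step changed to $o\leftarrow(o+u_j+w)/2$.
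\end{proof}

\subsection{Proof of Step 2: Proposition~\ref{prop:stable}}
\begin{proof}
Let $M\ge1$ and $0\le\eta\le1$. For every gate $g$ and all $u,\hat u\in X_g(M)$ with $\|u-\hat u\|_\infty\le M\eta$, we have
\begin{equation}
\label{eq:gate}
|g(u)|,\,|g(\hat u)|\le KM^s
\qquad\text{and}\qquad
|g(u)-g(\hat u)|\le KM^s\eta^{1/r}.
\end{equation}
Indeed, $|g|\le\max\{c,kM,M^s,2/m\}$ on $X_g(M)$. A radical satisfies $|g(u)-g(\hat u)|\le2|u-\hat u|^{1/\ell}\le2M\eta^{1/r}$. Every other gate is Lipschitz on $X_g(M)$ with constant at most $\max\{sM^{s-1},4/m^2\}\le KM^{s-1}$.

For $0\le j\le\Delta$, put $B_j=(2K)^{s^j-1}$ and $\eta_j=\delta^{1/r^j}$. Both sequences are non-decreasing, and
\[
B_j\ge2KB_{j-1}^s,\qquad \eta_j=\eta_{j-1}^{1/r}\ge\delta,\qquad B_\Delta=B,\qquad B_\Delta\eta_\Delta=m\eps/2 .
\]
Fix an input in $[-1,1]^d$, and let $x_v$ and $\hat x_v$ be the values of node $v$ before and after the replacement. We show by induction on $j$ that all nodes of level at most $j$ satisfy
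\begin{equation}
\label{eq:induction}
|x_v|,\,|\hat x_v|\le B_j
\qquad\text{and}\qquad
|x_v-\hat x_v|\le B_j\eta_j .
\end{equation}
This is clear for $j=0$. For $j\ge1$, by monotonicity we need only consider a node $v$ of level exactly $j$. Write $x_v=g(u)$ and $\hat x_v=\hat g(\hat u)$, where $u$ and $\hat u$ list the values of its parents. If $g$ is the reciprocal, then $|u|>m$ and $|u-\hat u|\le m/2$, so $|\hat u|\ge m/2$. In all cases, then, $u,\hat u\in X_g(B_{j-1})\subseteq X_g(B)$. Now~\eqref{eq:gate}, with $M=B_{j-1}$ and $\eta=\eta_{j-1}$, gives
\[
|x_v|,\,|\hat x_v|\le KB_{j-1}^s+\delta\le B_j,
\qquad
|x_v-\hat x_v|\le KB_{j-1}^s\eta_j+\delta\le B_j\eta_j .
\]
This proves~\eqref{eq:induction}, and the case $j=\Delta$ gives the proposition.
\end{proof}

\subsection{Proof of Step 3: Proposition~\ref{prop:limit}}
\begin{proof}
Choose $\sigma:\R^n\to\R$ in $\A$ that is not piecewise linear. Suppose its Hessian vanished on all the sets of Fact~\ref{fact:cells}. Then $\sigma$ would be affine on each of them and, by continuity, on their closures. These finitely many definable closures cover $\R^n$, so taking successive differences would show that $\sigma$ is piecewise linear. Hence there are $x^\star,\xi\in\R^n$ such that $\rho(t)=\sigma(x^\star+t\xi)$ is $C^2$ near $0$ and $\rho''(0)\ne0$.

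For $(u,w)$ in a bounded set and all small $h>0$, the fundamental theorem of calculus gives
\begin{equation}
\label{eq:mult}
\pi_h(u,w):=\frac{\rho(hu+hw)-\rho(hu)-\rho(hw)+\rho(0)}{h^2\rho''(0)}
=uw\int_0^1\!\!\int_0^1\frac{\rho''(htu+h\tau w)}{\rho''(0)}\,dt\,d\tau .
\end{equation}
Thus $\pi_h(u,w)\to uw$ locally uniformly as $h\to0$. Let $P_h$ be obtained from $P$ by using $\pi_h$ for the product in every coordinate of every step, including the products by $1$. Locally uniform convergence of continuous maps between Euclidean spaces is preserved by composition, because the inner maps send a compact set into a common compact set, on which the outer limit is uniformly continuous. So $P_h\to P$ locally uniformly.

Each modified step consists of three maps: an affine map $\R^W\to\R^{3nW}$ with at most $6$ non-zero weights per row, then $3W$ parallel copies of $\sigma$, then an affine map with at most $3$ non-zero weights per row. The middle map has coordinates in $\A$ by Assumption~\ref{ass}\,(ii). To make it a self-map of $\R^{3nW}$, repeat some of its outputs and give the repeats zero outgoing weight. After consecutive affine maps are merged, $P_h$ is an $\A$NN of depth $L$ and width at most $\max\{d,3nW\}$. Its affine maps have $3nWL+D$ rows in total, each with at most $18$ non-zero weights and one bias. Since $D\le W$, its size is $\cO(WL)$ for every $h$.
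\end{proof}

\subsection{Completion of the Proof}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $B$ and $\delta$ from~\eqref{eq:choice}. Then $\delta\le1/2$ and
\[
\log(B/\delta)=\log B+r^\Delta\log\frac{2B}{m\eps}
=\cO\big(r^\Delta(s^\Delta+\log(1/\eps))\big).
\]
So for each gate $g$, Proposition~\ref{prop:gates} evaluates $\hat g$ in $\cO(T)$ steps.

Give every node its own three registers $o,y,w$. By connectedness this makes $W=3|V|\le6|E|$ registers. Load the $o$-register of each parentless node with its input coordinate, and all other registers with zero. For $j=1,\dots,\Delta$ in turn, run the programs of all nodes of level $j$ simultaneously; a program that finishes early leaves its registers unchanged. The programs do not interfere, since each writes only to its own registers and otherwise reads only the $o$-registers of its parents, which are already final.

After $L=\cO(\Delta T)$ steps, the $o$-registers of the childless nodes hold the output $P(x)$ of the circuit with gates $\hat g$. By Proposition~\ref{prop:stable}, $\|f-P\|_\infty\le\eps+\eps/2$ on $[-1,1]^d$. Proposition~\ref{prop:limit} gives an $\A$NN within $\eps/2$ of $P$ on this cube, of depth $\cO(\Delta T)$, width $\cO(d+|E|)$ and size $\cO(|E|\Delta T)$.
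\end{proof}

\section{Proof of Theorem~\ref{thm:universal}}
\label{a:universal}
\begin{proof}
If all members of $\A$ are affine, then so is every $\A$NN, and the affine functions form a closed proper subspace of $C([0,1]^d)$.

Otherwise, some $\sigma\in\A$ has a non-affine restriction $\rho_0(t)=\sigma(x^\star+t\xi)$ to a line. The function $\rho_0$ is a locally uniform limit of its mollifications $\rho_0*\varphi$, with $\varphi\in C_c^\infty(\R)$, so one of them, say $\rho$, is not affine. After translating $\varphi$ we may assume $\rho''(0)\ne0$, and then~\eqref{eq:mult} applies to $\rho$. The Riemann sums of $\rho(t)=\int\rho_0(t-\tau)\varphi(\tau)\,d\tau$ converge locally uniformly, and they are linear combinations of copies of $\sigma$ with affine inputs. By~\eqref{eq:mult} and Assumption~\ref{ass}\,(ii), every step is therefore a locally uniform limit of $\A$NNs of depth one. By composition, every program is a locally uniform limit of $\A$NNs. Any polynomial can be evaluated by a program, one monomial at a time, and polynomials are dense in $C([0,1]^d)$ by the Weierstrass theorem.
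\end{proof}

\end{document}
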